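# OFT-Sinkhorn with Adaptive Virtual Flows: Global Linear Convergence on Strictly Feasible Capacitated Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

OFT-Sinkhorn (Shi et al., 2025) computes entropic minimum-cost flows by matrix-vector products. Its convergence theorem gives a rate in terms of Birkhoff's contraction coefficient, which is uninformative on sparse graphs. We show that this rate can fail even on two nodes, and that with a fixed virtual flow the iteration can cycle from a suitable starting point. We then change one step, raising each virtual flow to at least a fixed multiple of the traffic at its node. The resulting algorithm converges linearly from every positive start on every weakly connected, strictly feasible directed graph, with or without edge capacities. Without capacities, the exponent in its asymptotic rate is determined up to a universal constant. For positive costs, it approximates the unregularized optimal cost within $\delta$ in $\tilde O(\delta^{-2})$ iterations, compared with the $\tilde O(\delta^{-4})$ bound for flow-Sinkhorn (Peyré, 2026). For uncapacitated problems with generic supplies, $\tilde O(\delta^{-1})$ iterations suffice. The dependence on the instance is explicit.

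## 1 Introduction

Sinkhorn's algorithm has made entropic Optimal Transport (OT) a routine tool in machine learning (Cuturi, 2013). Optimal Flow Transport (OFT) carries this approach to networks, where mass passes through intermediate nodes and edges may have capacities. For this problem, Shi et al. (2025) introduced OFT-Sinkhorn, which places a virtual flow of size $d$ on a loop at each node and updates the marginals along with the scalings.

Their Theorem 1 asserts global convergence at the rate $O(\lambda^{2l})$ in Hilbert's metric, where $\lambda\le1$ is the largest Birkhoff coefficient of the kernels along the run. The bound gives no decay on general sparse graphs and does not cover capacities. Moreover, its proof applies Birkhoff's inequality, which concerns a single matrix, across changing kernels and marginals (their Eq. 41). This raises a question: when does the iteration converge, and how fast?

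We approach it by reading $-\log(u\odot v)$ as a momentum, which makes OFT-Sinkhorn a nonlinear heavy-ball method. When the real traffic is much larger than the virtual flow, this momentum can be almost undamped. Tying the virtual flow to the traffic restores the damping without changing the optimal flow. Our contributions are as follows:

- For this adaptive algorithm we prove global linear convergence on all weakly connected, strictly feasible graphs with edge capacities, together with explicit bounds (Theorem 1). Without capacities, a spectral lower bound matches the asymptotic exponent up to a constant (Proposition 2).
- For positive costs we improve the accuracy dependence in Peyré (2026) from $\delta^{-4}$ to $\delta^{-2}$, while also allowing directed edges and capacities. Without capacities and with generic supplies we obtain $\delta^{-1}$ (Theorem 2).
- We show that a correction is needed. With fixed $d$, the published rate is false (Proposition 3), and convergence from every positive start fails (Theorem 3).

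## 2 Related Works and Background

**Entropic Optimal Transport.** Write $\operatorname{osc}x=\max_i x_i-\min_i x_i$, so that Hilbert's metric is $d_{\mathcal H}(u,u')=\operatorname{osc}(\log u-\log u')$. Franklin & Lorenz (1989) proved contraction in this metric for positive kernels. Spectral descriptions of Sinkhorn's rate appear in Knight (2008) and Qu et al. (2023). Chizat et al. (2025) obtained linear rates polynomial in the regularization $\epsilon$ under regularity assumptions. Wang (2026) obtained $O(1/\epsilon)$ iteration counts with instance-dependent constants, and Chen & Xu (2026) analyzed Sinkhorn with safeguarded momentum. These results concern prescribed marginals, whereas OFT prescribes only their difference.

**Optimal Transport on Graphs.** The closest guarantee to ours is Theorem 5.1 of Peyré (2026). On an undirected, uncapacitated graph with $m$ edges, his flow-Sinkhorn algorithm approximates the optimal cost within $\delta$, through its dual value, in $\tilde O(m\,\mathrm{diam}^3/\delta^4)$ operations. That analysis is sublinear. We use the same accuracy criterion and, like him, combine a dual radius with a bound on the total mass. Our comparison concerns the exponent of $\delta$, since the instance parameters are counted differently. General minimum-cost flow solvers have better asymptotic running times (Chen et al., 2022); our subject is matrix-scaling iterations.

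**Momentum and Error Bounds.** Our potential is modeled on the energy of the heavy-ball method (Polyak, 1964). We also use weak Poincaré inequalities (Röckner & Wang, 2001) and the error-bound approach to linear convergence (Hoffman, 1952; Luo & Tseng, 1992). The idea of finding cycles of momentum methods through linear feasibility appears in Goujaud et al. (2023).

## 3 Methodology

### 3.1 Entropic Optimal Flow Transport

**Formulation.** Consider a weakly connected directed graph with $n\ge2$ nodes, $m$ edges and no loops. It has costs $D_e\ge0$, capacities $S_e\in(0,\infty]$ and supplies $s$. A *flow* is a vector $0\le f\le S$, and $\operatorname{div}f=f\mathbf 1-f^\top\mathbf 1$. Throughout we assume *strict feasibility*: some $f$ with $0<f_e<S_e$ for all $e$ has divergence $s$. This holds automatically on a strongly connected uncapacitated graph when $\sum_i s_i=0$.

Let $A_e=e^{-D_e/\epsilon}$. Entropic OFT minimizes
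$$I(f)=\sum_e f_e\big(\log(f_e/A_e)-1\big)$$
over flows of divergence $s$. Let $F^*$ denote its unique solution.

**Duality.** Put $\varphi_e(t)=\min\{S_e,A_ee^t\}$, $G_{ij}(x)=\varphi_{ij}(x_i-x_j)$ and
$$\Phi(x)=\sum_{e=(i,j)}\int_{-\infty}^{x_i-x_j}\varphi_e(t)\,dt-\langle s,x\rangle .$$
Maximizing over each $f_e$ shows that every flow satisfies
$$\Phi(x)\ge\langle\operatorname{div}f-s,x\rangle-I(f),\tag{1}$$
with equality for $f=G(x)$.

For some $\sigma>0$, our assumptions provide flows of divergence $s+\sigma(\mathbf e_i-\mathbf e_j)$ for all $i,j$. By Eq. 1, $\operatorname{osc}x$ is therefore bounded on each sublevel set of $\Phi$. Thus $\Phi$ has a minimizer $x^*$. It satisfies $G(x^*)=F^*$, and $\Phi^*:=\Phi(x^*)=-I(F^*)$.

### 3.2 OFT-Sinkhorn with Adaptive Virtual Flows

**Algorithm.** Define the traffic at node $i$ by
$$T_i(F)=\sum_jF_{ij}+\sum_kF_{ki}+|s_i|.$$

---
**Algorithm 1** One iteration, given $u,v>0$ and a parameter $d\ge0$

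1. On edges, set $K_{ij}=\min\{A_{ij},S_{ij}/(u_iv_j)\}$ and $F_{ij}=u_iK_{ij}v_j$. Other off-diagonal entries are zero.
2. Set $d_i=\max\{d,\,100\,T_i(F)\}$ and $K_{ii}=d_i/(u_iv_i)$.
3. Set $r=s/2+\big((Kv)\odot(K^\top u)+s^2/4\big)^{1/2}$.
4. Return $u^+=r/(Kv)$ and $v^+=(r-s)/(K^\top u^+)$.
---

An iteration takes $O(m)$ operations. Using $d_i=d>0$ in step 2 gives Eqs. 8–10 and 15 of Shi et al. (2025), with $r=q+\mathbf d$. We call that version the *fixed-$d$ iteration*.

**Global Convergence.** Write $x=\log u$ and $\Delta=-\log(u\odot v)$, and define the potential
$$V=\Phi(x)-\Phi^*+\sum_i d_i\Delta_i^2 .$$
Let $d_i^*=\max\{d,100\,T_i(F^*)\}$ and $w_e=\min\{F_e^*,S_e-F_e^*\}$. For $e=(i,j)$ and $\xi\in\mathbb R^n$, write $\xi_e=\xi_i-\xi_j$. Call a pair $\alpha,\beta\ge0$ *admissible* if
$$\min_{t\in\mathbb R}\sum_i d_i^*(\xi_i-t)^2\le\alpha\sum_e w_e\xi_e^2+\beta\,(\operatorname{osc}\xi)^2\qquad\text{for all }\xi.\tag{2}$$
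This condition involves the optimal flow and not the iterates.

**Theorem 1.** *Under the assumptions of Section 3.1, run Algorithm 1 with any $d\ge0$ from any $u,v>0$. Number the iterates $l=0,1,\dots$ after the first $\lceil100\|\log(u\odot v)\|_\infty\rceil$ steps, so that none are discarded if $v=1/u$. Let $R=\sup_l\operatorname{osc}(x^{(l)}-x^*)$ and $c=10^{-6}$.*

*(i) The sequence $V_l$ is nonincreasing and $R<\infty$. The iterates $(u^{(l)},v^{(l)},F^{(l)})$ converge linearly to a limit $(u^*,v^*,F^*)$ with $v^*=1/u^*$.*

*(ii) For every admissible $(\alpha,\beta)$ and every $l\ge1$,*
$$V_l\le\max\Big\{V_0\,e^{-cl/\kappa},\ \frac{\beta R^2}{c\,l}\Big\},\qquad \kappa=(1+R)\big(1+\alpha+\min\{n,R\}\big).$$

*(iii) If $(\alpha,0)$ is admissible, then $E_l=d_{\mathcal H}(u^{(l)},u^*)+d_{\mathcal H}(v^{(l)},v^*)$ satisfies*
$$E_l\le8\Big(\frac{(1+\alpha)e^RV_0}{\min_i d_i^*}\Big)^{1/2}e^{-cl/(2\kappa)},\qquad\limsup_{l\to\infty}E_l^{1/l}\le e^{-c/(2+2\alpha)}.$$

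The proof is in Appendix A. The theorem also covers the unmodified iteration when $d$ is large. If $u=v=\mathbf 1$ initially and $d\ge400(\|F^*\|_1+\Phi(0)-\Phi^*)$, then step 2 always returns $d_i=d$.

To apply the theorem we need admissible pairs. Call $i$ a *terminal* if $s_i\ne0$. For $s\ne0$ put
$$\gamma=\min_U\Big|\sum_{i\in U}s_i\Big|\Big/\|s\|_1 ,$$
where $U$ ranges over the nonempty proper subsets of the terminals. We call the supplies *generic* if $\gamma>0$. This holds for almost every balanced $s$ with a given support, and whenever there is a single source or a single sink.

**Proposition 1.**

*(a) The pair $(0,\sum_i d_i^*)$ is always admissible.*

*(b) If the edges with $F_e^*<S_e$ weakly connect all nodes, then $(\alpha,0)$ is admissible for some finite $\alpha$.*

*(c) Suppose there are no capacities, $d=0$ and $\gamma>0$. Then $(400n^2/\gamma,\ 200n\|A\|_1)$ is admissible. On an acyclic graph the second entry can be replaced by $0$. If every node is a terminal, then $\big(400n^2(1+\|A\|_1/\|s\|_1)/\gamma,\ 0\big)$ is admissible.*

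Here $\|A\|_1=\sum_eA_e\le m$. In the last two cases of (c), the asymptotic rate is therefore bounded away from $1$ independently of $\epsilon$.

The next result shows that the order $1/\alpha$ in Theorem 1(iii) is sharp. We view the iteration as a map of $(x,\Delta)$, with $x$ taken modulo constants.

**Proposition 2.** *Suppose there are no capacities.*

*(a) Let $\alpha^*$ be the least $\alpha$ for which $(\alpha,0)$ is admissible. The Jacobian of Algorithm 1 at $(x^*,0)$ has an eigenvalue in $(1-2/\alpha^*,1)$.*

*(b) For every $d>0$, the Jacobian of the fixed-$d$ iteration at $(x^*,0)$ has spectral radius below $1$. Hence that iteration converges linearly near the solution.*

Both propositions are proved in Appendix B.

### 3.3 Complexity for Minimum-Cost Flow

Let $\mathrm{OPT}$ be the least value of $\langle D,f\rangle$ over flows of divergence $s$. Suppose the costs are positive and scaled so that $D_e\ge1$. Choose $\Lambda\ge W\ge\max\{1,\mathrm{OPT}\}$ and $\sigma\in(0,1]$ such that, for all $i,j$, some flow of divergence $s+\sigma(\mathbf e_i-\mathbf e_j)$ costs at most $\Lambda$.

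For transport between probability vectors on a strongly connected uncapacitated graph, one can take $\sigma=1$ and $\Lambda$ equal to twice the weighted diameter.

**Theorem 2.** *In this setting, let $0<\delta\le W$ and $\epsilon=\delta/(8W\log(em\Lambda))$. Run Algorithm 1 from $u=v=\mathbf 1$ with $0\le d\le1/n$. Then $R\le4\Lambda/(\sigma\epsilon)$, and $|-\epsilon\Phi(x^{(l)})-\mathrm{OPT}|\le\delta$ for all $l\ge l_\delta$, where*
$$l_\delta=\tilde O\Big(\frac{W^2\Lambda^2}{\sigma^2\delta^2}\Big).$$
*If there are no capacities, $d=0$ and $\gamma>0$, one may also take*
$$l_\delta=\tilde O\Big(\frac{n^2W\Lambda}{\gamma\sigma^2\delta}\Big).$$
*Here $\tilde O$ hides powers of $\log(em\Lambda/\delta)$ and $\log(em\Lambda)$.*

The proof is in Appendix C. The first count depends on the number of edges only through logarithms.

The second count is linear in $1/\epsilon$ up to a logarithm, and for this algorithm that order cannot be reduced. Indeed, Lemma 1 below gives $-\epsilon\Phi(x^{(l)})\le\epsilon\langle s,x^{(l)}\rangle\le0.03\,\epsilon l\|s\|_1$. Even reaching $\mathrm{OPT}/2$ therefore takes $\Omega(1/\epsilon)$ steps.

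## 4 Counterexamples for Fixed Virtual Flows

**Failure of the Published Rate.** The first example uses the initialization prescribed by Shi et al. (2025).

**Proposition 3.** *There is an uncapacitated two-node instance with positive costs on which the fixed-$d$ iteration, so initialized, converges and has $\lambda^2<1/8$, but $E_l\ge C\,5^{-l}$ for some $C>0$ and all $l\ge1$.*

**Failure of Global Convergence.** Consider a small source feeding a much larger one. When $d$ is negligible, the log-scaling of the small source nearly obeys $x(t+1)=x(t)-x(t-1)$, an undamped oscillation of period six. Several such oscillators can be coupled so that they sustain one another.

**Theorem 3.** *There is an uncapacitated instance on the complete directed graph with 366 nodes and positive costs, together with $d>0$ and a positive start $(u,v)$, for which the flows $F^{(l)}$ of the fixed-$d$ iteration are 6-periodic and not constant.*

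The start in Theorem 3 is constructed; it is not the default one. Both proofs are in Appendix D.

## 5 Conclusion and Future Work

Virtual flows supply damping to OFT-Sinkhorn. When they track the traffic, the iteration converges globally and linearly on strictly feasible networks with edge capacities. When they are fixed and small, it can cycle. We leave open whether the fixed-$d$ iteration always converges from its default start. Our numerical constants are not optimized, and we have not analyzed the separate truncation rule for node capacities.

## A Convergence of Algorithm 1

Put $h=x^+-x$, and let $F_{i\cdot}$ and $F_{\cdot j}$ denote row and column sums. Step 3 says that $r(r-s)=(Kv)\odot(K^\top u)$. The iteration therefore reads $F_{ij}=\varphi_{ij}(x_i-x_j-\Delta_j)$ and
$$(d_i+F_{i\cdot})e^{h_i}-(d_i+F_{\cdot i})e^{\Delta_i-h_i}=s_i,\tag{3}$$
$$e^{\Delta_j^+}=\frac{d_je^{h_j}+\sum_iF_{ij}e^{h_i}}{d_j+F_{\cdot j}}.\tag{4}$$
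We repeatedly use that $\log\varphi_e$ is nondecreasing and 1-Lipschitz.

**Lemma 1.** $\|\Delta^+\|_\infty\le\|h\|_\infty\le\max\{\|\Delta\|_\infty-0.01,\ 0.03\}$.

*Proof.* The first inequality follows from Eq. 4. Let $b$ be the stated maximum, so that $|\Delta_i|\le b+0.01$. Divide the difference of the two sides of Eq. 3 by $d_i$. The result is increasing in $h_i$. Since $T_i\le0.01d_i$, at $h_i=b$ it is at least $e^{0.03}-1.01e^{0.01}>0$, and at $h_i=-b$ it is at most $e^{-0.03}+0.01-e^{-0.01}<0$. ∎

After the discarded steps, all entries of $h,\Delta,\Delta^+$ thus lie in $[-0.03,0.03]$. We assume this from now on. Write $G=G(x)$ and $\rho=s-\operatorname{div}G=-\nabla\Phi(x)$. Using the current virtual flows, set $\|y\|^2=\sum_i d_iy_i^2$ and $\|y\|_*^2=\sum_i y_i^2/d_i$.

**Lemma 2.** $V-V^+\ge\frac17(\|h\|^2+\|\Delta\|^2)\ge\frac1{49}(\|\rho\|_*^2+\|\Delta\|^2)$.

*Proof.* By Eq. 3,
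$$\rho_i=d_i(e^{h_i}-e^{\Delta_i-h_i})+\sum_j(F_{ij}e^{h_i}-G_{ij})-\sum_k(F_{ki}e^{\Delta_i-h_i}-G_{ki}).$$
Since $|\log(G_{ij}/F_{ij})|\le|\Delta_j|$, the mean value theorem gives $\rho_i=d_i(2h_i-\Delta_i)+y_i$, where
$$|y_i|\le0.062\,d_i(2|h_i|+|\Delta_i|)+1.07\Big(\sum_jF_{ij}(|h_i|+|\Delta_j|)+F_{\cdot i}(|h_i|+2|\Delta_i|)\Big).$$
By Cauchy–Schwarz,
$$\sum_i\frac1{d_i}\Big(\sum_jF_{ij}|\Delta_j|\Big)^2\le\sum_i\frac{F_{i\cdot}}{d_i}\sum_jF_{ij}\Delta_j^2\le10^{-4}\|\Delta\|^2 .$$
Hence $\|y\|_*\le0.14\|h\|+0.1\|\Delta\|$. It follows that
$$\langle\rho,h\rangle\ge1.86\|h\|^2-1.1\|h\|\|\Delta\|,\qquad\|\rho\|_*^2\le6(\|h\|^2+\|\Delta\|^2).$$
Integrating $|\varphi_e(t+t')-\varphi_e(t)|\le\varphi_e(t)e^{|t'|}|t'|$ gives
$$\Phi(x^+)-\Phi(x)\le-\langle\rho,h\rangle+e^{0.09}\sum_{i,j}F_{ij}(h_i^2+h_j^2)\le-1.29\|h\|^2+0.55\|\Delta\|^2 .$$

The function $(\log t)^2$ is convex on $(0,e]$. Jensen's inequality in Eq. 4 gives $d_j(\Delta_j^+)^2\le d_jh_j^2+\sum_iF_{ij}h_i^2$. Also $F^+\le e^{0.12}F$, so $d_j^+\le e^{0.12}d_j$. Therefore
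$$\sum_jd_j^+(\Delta_j^+)^2\le1.01e^{0.12}\|h\|^2\le1.14\|h\|^2 .$$
Altogether $V-V^+\ge0.15\|h\|^2+0.45\|\Delta\|^2$. This is the first claim, and the bound on $\|\rho\|_*$ gives the second. ∎

In particular, the iterates stay in a sublevel set of $\Phi$, so $R<\infty$. Moreover,
$$e^{-R-1}d_i^*\le d_i\le e^{R+1}d_i^*.\tag{5}$$

Let $\xi=x-x^*$ and $\Gamma=\Phi(x)-\Phi^*$. Since $\operatorname{div}F^*=s$,
$$\Gamma=\sum_e\Gamma_e,\qquad\Gamma_e=\int_0^{\xi_e}\big(\varphi_e(x_e^*+t)-F_e^*\big)\,dt\ge0 .$$

**Lemma 3.** *For every edge,*
$$\Gamma_e\ge F_e^*\log\frac{F_e^*}{G_e}-F_e^*+G_e,\qquad G_e\le2F_e^*+2\Gamma_e,\qquad\Gamma_e\ge\frac{w_e\xi_e^2}{2(1+R)} .$$

*Proof.* For the first bound, keep only the part of the integration interval within distance $|\log(G_e/F_e^*)|\le|\xi_e|$ of the endpoint $\xi_e$. There, $\varphi_e(x_e^*+t)$ is at least $G_ee^{t-\xi_e}$ if $\xi_e>0$, and at most that value if $\xi_e<0$. Integration gives the claim. The second bound follows from the first and $\log t\le t/2$. For the third, integrate $|\varphi_e(x_e^*+t)-F_e^*|\ge w_e|t|/(1+|t|)$. ∎

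**Lemma 4.** *If $(\alpha,\beta)$ is admissible, then*
$$\|\rho\|_*^2\ge\frac1{1500}\min\Big\{\frac\Gamma\kappa,\frac{\Gamma^2}{\beta R^2}\Big\},$$
*where the second entry is omitted if $\beta R^2=0$.*

*Proof.* Shift $\xi$ by a constant so that $\sum_i d_i^*\xi_i=0$. Then $|\xi_i|\le R$. Put $p=\|\rho\|_*$, $Y=\|\xi\|$ and $Y_*^2=\sum_i d_i^*\xi_i^2$. Convexity, Eq. 2 and Lemma 3 give
$$\Gamma\le-\langle\rho,\xi\rangle\le pY,\qquad Y_*^2\le2\alpha(1+R)\Gamma+\beta R^2.\tag{6}$$
We compare $Y$ with $Y_*$ in two ways.

First, $F\le e^{0.03}G$ and Lemma 3 give $d_i\le3d_i^*+250\sum_{e\ni i}\Gamma_e$. Hence
$$Y^2\le3Y_*^2+500R^2\Gamma\le3Y_*^2+500R^2pY .$$

Second, $d_i\le3d_i^*+250\sum_{e\ni i}|G_e-F_e^*|$. Give each edge the weight $|G_e-F_e^*|$, and reverse it if $G_e<F_e^*$. This nonnegative edge function has divergence $-\rho$. Since $\varphi_e$ is monotone, $\xi$ strictly decreases along every edge of positive weight. The function is thus acyclic, and it decomposes into paths such that those with endpoint $i$ have total weight $|\rho_i|$. On each path, $\xi_i^2$ is largest at an endpoint. Therefore
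$$\sum_{e=(i,j)}|G_e-F_e^*|(\xi_i^2+\xi_j^2)\le2n\sum_i|\rho_i|\xi_i^2\le2nRpY,$$
and $Y^2\le3Y_*^2+500nRpY$.

Together these bounds give $Y\le2Y_*+500R\min\{n,R\}\,p$. By Eq. 6,
$$\Gamma\le2p\sqrt{2\alpha(1+R)\Gamma}+2pR\sqrt\beta+500R\min\{n,R\}\,p^2 .$$
One of the three terms is at least $\Gamma/3$, which proves the lemma. ∎

**Proof of Theorem 1.** *Part (ii).* Either $\Gamma\ge V/2$ or $\|\Delta\|^2\ge V/2$. In both cases, Lemmas 2 and 4 give
$$V-V^+\ge2c\min\{V/\kappa,\ V^2/(\beta R^2)\}.$$
Each step therefore either multiplies $V$ by at most $e^{-2c/\kappa}$ or increases $1/V$ by at least $2c/(\beta R^2)$. One of these happens in at least $l/2$ of the first $l$ steps, which proves the bound.

*Part (i).* The minimizers of $\Phi$ are the solutions of $G(x)=F^*$. They form the polyhedron defined by $x_e=x_e^*$ on unsaturated edges and $x_e\ge\log(S_e/A_e)$ on saturated edges. Along the run, each constraint is violated by at most $R$. By Lemma 3, $\Gamma_e$ is then at least a fixed positive multiple of the squared violation; use its third bound on unsaturated edges and its first on saturated ones.

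Hoffman's theorem (1952) states that the distance to a nonempty polyhedron, given by a fixed finite linear system, is at most a constant times the largest constraint violation. Thus the Euclidean distance from $x$ to the minimizers is at most $C\sqrt\Gamma$, with $C$ independent of $l$. Convexity gives $\Gamma\le C\|\rho\|_2\sqrt\Gamma$.

By Eq. 5 and Lemma 2, $V_l$ decays geometrically, and so do $h^{(l)}$ and $\Delta^{(l)}$. Summing the increments shows that $x^{(l)}$ converges linearly to a minimizer. The claims for $u,v,F$ follow.

*Part (iii).* Let $d_{\min}=\min_i d_i^*$. Eqs. 5 and 6 give
$$(\operatorname{osc}\xi)^2\le\frac{2Y_*^2}{d_{\min}}\le\frac{4\alpha(1+R)V}{d_{\min}},\qquad\|\Delta\|_\infty^2\le\frac{e^{R+1}V}{d_{\min}} .$$
In particular $\log u^*-x^*$ is constant, and $E_l\le2\operatorname{osc}\xi+2\|\Delta\|_\infty$. The first claim now follows from (ii). For the second, apply the first from later and later iterates. The corresponding radii tend to $0$, so $\kappa$ tends to $1+\alpha$. ∎

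Finally, Lemma 3 and $|s_i|\le\|F^*\|_1$ give $T_i(F)\le4(\|F^*\|_1+V_0)$ along the run. This proves the statement about large $d$ that follows Theorem 1.

## B Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Part (a) is immediate. In part (b), the quadratic form $\sum_ew_e\xi_e^2$ vanishes only on constants, which gives the claim.

For (c), note that $w=F^*$ and put $\mathcal E=\sum_eF_e^*\xi_e^2$. Let $o$ be the oscillation of $\xi$ over the terminals. The distinct values of $\xi$ split that range into fewer than $n$ gaps $g_k$. The level cut at each gap separates the terminals, so the edges crossing it carry at least $\gamma\|s\|_1$. Also, $\xi_e^2$ is at least the sum of $g_k^2$ over the gaps that $e$ crosses. Hence
$$\mathcal E\ge\gamma\|s\|_1\sum_kg_k^2\ge\gamma\|s\|_1\,o^2/n .$$

Decompose $F^*$ into simple source-to-sink paths, of total weight $\|s\|_1/2$, and simple cycles. Every cycle contains an edge with $x_e^*\le0$, and on such an edge $F_e^*\le A_e$. The cycles therefore have total weight at most $\|A\|_1$. Each path or cycle contributes twice its weight to $T_i(F^*)$ at each of its nodes.

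Let $t$ be the value of $\xi$ at some terminal. A node $i$ on a path $Q$ satisfies $(\xi_i-t)^2\le2o^2+2n\sum_{e\in Q}\xi_e^2$. Summing, and using $\gamma\le1/2$,
$$\sum_iT_i(F^*)(\xi_i-t)^2\le2n\big(\|s\|_1o^2+2n\mathcal E\big)+2n\|A\|_1(\operatorname{osc}\xi)^2\le\frac{4n^2}\gamma\mathcal E+2n\|A\|_1(\operatorname{osc}\xi)^2 .$$
Multiplying by $100$ gives the first pair. On an acyclic graph the last term is absent. If every node is a terminal, then $\operatorname{osc}\xi=o$, and the last term is bounded using $o^2\le n\mathcal E/(\gamma\|s\|_1)$. ∎

**Proof of Proposition 2.** The update is smooth in $(x,\Delta,(d_i))$ and fixes $(x^*,0)$ for every positive vector $(d_i)$. The adaptive $d_i$ are locally Lipschitz in the state. The Jacobian therefore exists and can be computed with the $d_i$ frozen at their values at the solution.

Let $\mathcal D$ be the diagonal matrix of these values, and put
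$$P=F^*+\mathcal D,\qquad C=\operatorname{Diag}(P^\top\mathbf 1),\qquad M=\operatorname{Diag}(P\mathbf 1)+C,\qquad B=PC^{-1}P^\top .$$
Let $L$ be the Laplacian with $\xi^\top L\xi=\sum_eF_e^*\xi_e^2$. Cauchy–Schwarz gives $0\preceq B\preceq\operatorname{Diag}(P\mathbf 1)\prec M$ and $L\prec2M$. Linearizing Eqs. 3 and 4 gives
$$Mh=-L\xi+P\Delta,\qquad\xi^+=\xi+h,\qquad\Delta^+=C^{-1}P^\top h .$$
A number $z\notin\{0,1\}$ is thus an eigenvalue exactly when
$$Q(z)=zL-(1-z)(zM-B)\tag{7}$$
is singular.

(a) Here $L\preceq\mathcal D/50$, so $\alpha^*\ge50$ and $z_0:=1-2/\alpha^*\ge0.96$. Since $M\succeq2\mathcal D$ and $B\preceq1.01\mathcal D$, we have $z_0M-B\succeq0.9\mathcal D$. On the plane spanned by $\mathbf 1$ and a nonconstant extremal vector of Eq. 2, we have $L\preceq\mathcal D/\alpha^*$. Hence $Q(z_0)$ is negative definite on that plane. The second smallest eigenvalue of $Q(1)=L$ is positive, so by continuity $Q(z)$ is singular for some $z\in(z_0,1)$.

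(b) Test Eq. 7 against a complex null vector. This gives $m_0z^2-(m_0+b_0-\ell_0)z+b_0=0$, with $0\le b_0<m_0$ and $0\le\ell_0<2m_0$. If $\ell_0=0$, then $z=b_0/m_0$. Otherwise the polynomial is positive at $\pm1$ and the product of its roots lies in $[0,1)$, so both roots have modulus below $1$.

It remains to exclude the eigenvalue $1$ modulo constants. It would require $h=\Delta=t\mathbf 1$ and $tC\mathbf 1=-L\xi$. Summing the entries gives $t=0$, and then $\xi$ is constant. ∎

## C Proof of Theorem 2

Let $\chi=\log(em\Lambda)$, so that $\epsilon\le1/(8\chi)$. Then $\Phi(0)\le\|A\|_1\le me^{-1/\epsilon}\le\epsilon/\Lambda\le1$. A flow of cost $a\le\Lambda$ has total mass at most $a$, so
$$I(f)\le a/\epsilon+a\log\Lambda\le9a/(8\epsilon).\tag{8}$$
Consequently $V_0=\Phi(0)+I(F^*)\le2W/\epsilon$.

All iterates, and also $x^*$, satisfy $\Phi(x)\le\Phi(0)$. Apply Eq. 1 to a flow of divergence $s+\sigma(\mathbf e_i-\mathbf e_j)$ and cost at most $\Lambda$, where $x_i$ is maximal and $x_j$ is minimal. This gives $\sigma\operatorname{osc}x\le2\Lambda/\epsilon$. Hence $R\le\bar R:=4\Lambda/(\sigma\epsilon)$.

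The inequality $f\log f-f\ge-f\log m-1/m$ yields
$$I(F^*)\ge\langle D,F^*\rangle/\epsilon-\|F^*\|_1\log m-1 .$$
With Eq. 8 and $D_e\ge1$, this gives first $\|F^*\|_1\le2W$ and then
$$|\epsilon I(F^*)-\mathrm{OPT}|\le2\epsilon W\chi=\delta/4 .$$
It therefore suffices to reach $V_l\le W$. By Theorem 1(ii), this holds once
$$l\ge c^{-1}\max\{\kappa\log(2/\epsilon),\ \beta\bar R^2/W\}.$$

In general, take $\alpha=0$ and $\beta=\sum_i d_i^*\le1+400\|F^*\|_1\le801W$. Then $\kappa\le(1+\bar R)^2$, and the first count follows.

For the second count, use Proposition 1(c). It gives $\kappa=O(n^2\bar R/\gamma)$ and $\beta\bar R^2\le800n\bar R/\sigma$. ∎

## D Proofs for the Counterexamples

### D.1 Proof of Proposition 3

Take $\epsilon=1$, $s=0$, $d=2$, $D_{12}=t$ and $D_{21}=3t$, with $t>0$ small. The prescribed initialization has $v=\mathbf 1$, a kernel with unit diagonal, and $q=\tau\mathbf 1$ for small $\tau>0$.

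As $(t,\tau)\to0$, the first iterate tends to $u=v=\mathbf 1$, the solution for $t=0$. By Proposition 2(b) and continuity, the updates for small $t$ are contractions on a common ball in a suitable norm. The orbit therefore converges and stays arbitrarily close to that solution. The kernels for $l\ge1$ are uniformly close to $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, whose Birkhoff coefficient is $1/3$. The coefficient of the initial kernel tends to $0$. Thus $\lambda^2\to1/9$.

We have $x_1^*-x_2^*=-t$ and $F_{12}^*=F_{21}^*$. In the coordinates $(\xi,\Delta)$, the update therefore commutes with exchanging the two nodes. It follows that $y_l=(\xi_1-\xi_2,\Delta_1-\Delta_2)$ satisfies $y_{l+1}=J_ly_l$, where $J_l$ is uniformly close to the antisymmetric block $J$ of the Jacobian at $t=0$.

On the vector $(1,-1)$, the matrices $M,B,L$ act as $6,1/3,4$. By Eq. 7, the eigenvalues of $J$ solve $18z^2-7z+1=0$. They are nonreal and have modulus $18^{-1/2}>1/5$. In a suitable norm, this gives $|y_{l+1}|\ge|y_l|/5$.

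Finally, $y_1\ne0$, because $u_1^{(1)}/u_2^{(1)}=1-e^{-t}+e^{-2t}\ne e^{-t}$. Since $E_l$ is a norm of $y_l$, the claim follows. ∎

### D.2 Proof of Theorem 3

With fixed $d$ and no capacities, Eqs. 3 and 4 become
$$\Big(d+\sum_jG_{ij}e^{-\Delta_j}\Big)e^{h_i}-\Big(de^{\Delta_i}+\sum_kG_{ki}\Big)e^{-h_i}=s_i,\tag{9}$$
$$e^{\Delta_j^+}=\frac{de^{\Delta_j+h_j}+\sum_iG_{ij}e^{h_i}}{de^{\Delta_j}+\sum_iG_{ij}},\tag{10}$$
where $G_{ij}=A_{ij}e^{x_i-x_j}$. We first allow arbitrary positive weights $A_e$.

**Oscillators and Forces.** Let $\omega=e^{\mathrm i\pi/3}$. For $f:\mathbb Z_6\to\mathbb R$, put $\hat f=\frac13\sum_tf(t)\omega^{-t}$. By the discrete Fourier transform, the operator
$$(\mathcal Lf)(t)=f(t+1)-f(t)+f(t-1)$$
has range $\{f:\hat f=0\}$. Its kernel contains
$$z_0(t)=\mu_0\cos(\pi t/3),\qquad z_1(t)=\mu\cos(\pi t/3+\psi),\qquad z_2=3z_1,$$
where $\psi=25^\circ$ and $\mu,\mu_0>0$.

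A *link* is a triple $\ell=(a,b,\tau)\in\{0,1,2\}^2\times\mathbb Z_6$. It exerts the forces
$$f_\ell^-(t)=-e^{-z_b(t-\tau)}\ \text{ on }a,\qquad f_\ell^+(t)=e^{z_a(t+\tau)-z_b(t+1)}\ \text{ on }b.$$
Put $\mathbf v_\ell=\hat f_\ell^-\mathbf e_a+\hat f_\ell^+\mathbf e_b\in\mathbb C^3\cong\mathbb R^6$.

**Lemma 5.** *If $\mu$ is small enough, and then $\mu_0$ is large enough, the nonnegative combinations of the $\mathbf v_\ell$ fill $\mathbb C^3$.*

*Proof.* By separation, it suffices to show that $y=0$ whenever $\langle y,\mathbf v_\ell\rangle\le0$ for all $\ell$, in the real inner product.

For $b\in\{1,2\}$, add the links $(0,b,\tau)$ and $(0,b,\tau+3)$. Their total force on $0$ is $-2\cosh z_b(t-\tau)$. This has period three, so its coefficient vanishes. Their total force on $b$ is $2\cosh(z_0(t+\tau))e^{-z_b(t+1)}$. As $\mu_0\to\infty$, its coefficient divided by $\cosh\mu_0$ tends to
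$$-\tfrac43\sinh\big(z_b(1-\tau)\big)\,\omega^\tau .$$
For $\tau=0$ and $\tau=2$, these limits have arguments $180^\circ$ and $300^\circ$. The component $y_b$ has nonpositive inner product with both corresponding coefficients.

The link $(2,1,0)$ has components $\mu(3-\omega)e^{\mathrm i\psi}+O(\mu^2)$ on $1$ and $\mu e^{\mathrm i\psi}+O(\mu^2)$ on $2$. Since $\arg(3-\omega)\in(-20^\circ,-19^\circ)$, their negatives have arguments in $(185^\circ,206^\circ)$ for small $\mu$. For large $\mu_0$, each negative lies strictly inside the cone generated by the two coefficients above. Each component of this link therefore has nonnegative inner product with the matching $y_b$, with equality only if $y_b=0$. The sum of these two products is nonpositive, so $y_1=y_2=0$.

The components on $0$ of the links $(0,1,\tau)$ are the six rotations of a nonzero number. Hence $y_0=0$ as well. ∎

Fix such $\mu,\mu_0$. Writing $-\sum_\ell\mathbf v_\ell$ as a nonnegative combination produces weights $p_\ell^\circ>0$ with $\sum_\ell p_\ell^\circ\mathbf v_\ell=0$.

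**The Network.** Let $\eta>0$ be small and $d=\eta^2$. There are six layers, indexed by $k\in\mathbb Z_6$. Each layer contains 61 nodes:

- three hubs $a=0,1,2$, each of supply $\eta^{-2}$;
- for each hub $a$, a cluster of 19 unit sources, consisting of one *emitter* and one *receiver* for each link whose second entry is $a$;
- one sink $o$, of demand $3\eta^{-2}+57$.

Each unit source has an edge of weight $1$ to its hub. Each hub has an edge of weight $\eta^{-2}$ to its sink. For every link $\ell=(a,b,\tau)$, an edge of weight $\eta p_\ell$ goes from emitter $a$ in layer $k+\tau$ to receiver $\ell$ in layer $k$.

For node $i$ of layer $k$, we seek a trajectory of the form $x(t)=X_i(t+k)+\eta\nu t$ and $\Delta(t)=\Delta_i(t+k)$, where $X_i$ and $\Delta_i$ are 6-periodic. The common drift cancels in all flows. By symmetry, it suffices to satisfy Eqs. 9 and 10 in layer $0$. Substitute
$$X_o=\eta\xi_o,\qquad\Delta_o=\eta\zeta_o,\qquad X_a=\eta\xi_a,\qquad\Delta_a(t)=z_a(t+1)+\eta\zeta_a(t)$$
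at the sink and hubs, and $X_i=z_a+\eta\xi_i$ at the unit sources of cluster $a$. The unknowns are these $\xi$ and $\zeta$, the $\Delta_i$ of the unit sources, $\nu$, and $p$ near $p^\circ$. We impose $\xi_o(0)=0$.

Multiply Eq. 9 by $\eta$ at the hubs and the sink, and divide it by $\eta$ at the unit sources. Take the logarithm of Eq. 10, and divide it by $\eta$ at the hubs and the sink. Since $\mathcal Lz_a=0$, the resulting finite system extends smoothly to $\eta=0$. There it is block triangular, with the following three blocks.

*First block.* Let $\bar\xi$ be the mean of $\xi_a$ over the three hubs. Eq. 9 at the hubs and both equations at the sink give
$$\xi_a(t+1)+\nu=\xi_o(t)+\zeta_o(t),\qquad\xi_o(t+1)+\nu=\bar\xi(t),\qquad\zeta_o(t+1)=\bar\xi(t+1)-\bar\xi(t)+\nu .$$
These imply $\xi_a(t+1)=\bar\xi(t)-\nu$. Periodicity forces $\nu=0$, and $\xi_o(0)=0$ then forces all unknowns of the block to vanish. This linear system has 31 equations in 31 unknowns, so it is invertible.

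*Second block.* Eq. 10 at the unit sources gives $\Delta_i(t)=z_a(t+1)$ at emitter $a$, and $\Delta_i(t)=z_a(t+\tau+1)$ at the receiver of $(a,b,\tau)$. This block is also invertible.

*Third block.* Let $m_a$ be the mean of $\xi_i$ over cluster $a$. After substituting the first two blocks, Eq. 9 at the unit sources and Eq. 10 at the hubs give
$$\xi_i(t+1)-\zeta_a(t)=f_i(t),\qquad\zeta_a(t)=m_a(t)-m_a(t-1).$$
Here $f_i=p_\ell f_\ell^+$ at receiver $\ell$. At emitter $a$, $f_i$ is the sum of $p_\ell f_\ell^-$ over the links whose first entry is $a$.

Averaging over a cluster gives $\mathcal Lm_a=\frac1{19}\sum_if_i$. Conversely, any solution $m_a$ of this equation determines $\zeta_a$ and the $\xi_i$. The block is therefore solvable exactly when $\sum_\ell p_\ell\mathbf v_\ell=0$, which holds at $p^\circ$. For arbitrary additional right-hand sides, the only obstruction is again a vector in $\mathbb C^3$. By Lemma 5, varying $p$ removes it.

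The system at $\eta=0$ thus has a solution at which its derivative in the unknowns is surjective. The implicit function theorem gives nearby solutions for all small $\eta>0$, still with $p>0$ and a surjective derivative. The flows are 6-periodic. In layer $0$, the flow from a unit source to hub $a$ equals $e^{z_a(t-1)}+O(\eta)$, so it is not constant.

**Positive Costs and a Complete Graph.** Fix such an $\eta$, and add every missing edge with a common weight $\theta>0$. This preserves the layer symmetry. A second application of the implicit function theorem preserves the periodic solution for small $\theta$.

The substitution $A_{ij}\mapsto A_{ij}e^{g_j-g_i}$, $x\mapsto x+g$ leaves Eqs. 9 and 10 unchanged. The original network is acyclic, so $g$ can be chosen to bring all its weights below $1/2$ at $\theta=0$. For small enough $\theta$, all transformed weights then lie in $(0,1)$. Taking $\epsilon=1$ and $D=-\log A$ completes the proof. ∎
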